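# Root-$n$ Inference without Sparsity for Compositional Regression under a Gaussian Copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** In log-contrast regression with far more taxa than samples, confidence intervals for the effect of one taxon have rested on sparsity. For Gaussian covariates with unknown covariance, some assumption of this kind is unavoidable. This paper shows that, within the Gaussian copula model for abundances, the Gaussian case is an exception. Suppose that $n\log n\le p\le e^{\sqrt n}$, that the latent correlation matrix is well conditioned, and that the log abundances have exponential tails and regular densities. The correlations and marginal distributions are unknown, and only the compositions and their zero patterns are observed. The coefficient vector may be any zero-sum vector of bounded Euclidean norm. Then the coefficient of a taxon admits a confidence interval of length $O(n^{-1/2})$ if and only if the abundance of that taxon is not log-normal. Taxa with zeros are covered under a uniform condition on their marginals, which any single marginal meets for all pseudo-counts with at most one exception. Asymptotically exact intervals and $p$-values are obtained at any rate slower than $n^{-1/2}$. The constants in these results can be large.

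**Keywords:** Dense coefficients; Gaussian copula; Hermite polynomials; High dimension; Instrumental variable; Log-contrast model; Zero replacement.

## 1 Introduction

Sequencing studies of the microbiome report the relative abundances of $p$ taxa in each of $n$ samples. The log-contrast model of Aitchison and Bacon-Shone (1984) links such compositions to a response, and Lin et al. (2014) adapted it to high dimensions. Shi, Zhang and Li (2016) extended it to subcompositions and built confidence intervals by de-biasing a constrained lasso. Later work treats generalized linear models (Lu, Shi and Li, 2019) and measurement error (Zhao and Wang, 2024).

All these intervals assume that few taxa affect the response. Shi, Zhang and Li (2016) require the number $s$ of such taxa to be $o(\sqrt n/\log p)$. For $n=1000$ and $p=10^4$, the ratio $\sqrt n/\log p$ is below four. A response influenced by a large part of the community is outside the theory.

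The general theory suggests that little can be done. For Gaussian covariates with unknown covariance, Cai and Guo (2017) showed that the optimal interval length is $n^{-1/2}+s\log p/n$ over a wide range of $s$. Sparsity of the coefficients can be relaxed when the covariance is known or its inverse is sparse (Javanmard and Montanari, 2018; Zhu and Bradic, 2018). For dense coefficients of bounded norm, Bradic, Fan and Zhu (2022) found the optimal rate $n^{-1/2}+s_\Omega\log p/n$, where $s_\Omega$ is the sparsity of the relevant row of the precision matrix. When neither object is sparse and $p$ is large, no consistent estimator exists.

These lower bounds use Gaussian covariates, which here means log-normal abundances. Microbial abundances often depart from that law (Grilli, 2020), and they contain many zeros. A common model keeps a Gaussian dependence structure and leaves the marginals free. This Gaussian copula model (Liu, Lafferty and Wasserman, 2009) is used both to simulate and to analyze microbiome data (Kurtz et al., 2015; Yoon, Gaynanova and Müller, 2019).

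This paper shows that the copula model makes sparsity unnecessary. The setting is $n\log n\le p\le e^{\sqrt n}$, with a coefficient vector of bounded norm, a well-conditioned latent correlation matrix, regular marginals, and a condition on the taxa that have zeros.

- If the taxon of interest is not log-normal, its coefficient can be estimated at the rate $n^{-1/2}$, with a confidence interval of the same order. The coefficients, the correlation matrix and its inverse may all be dense.
- If that taxon is log-normal, the rate $n^{-1/2}$ is unattainable.

In particular, a log-normal taxon censored at a detection limit falls on the favorable side, unless its zeros are replaced by one particular value.

Several ingredients come from earlier work. Park and Gupta (2012) used non-normality and a Gaussian copula to correct for an endogenous regressor in low dimensions; see also Breitung, Mayer and Wied (2024). Caetano, Caetano and Nielsen (2024) used a point mass at zero for the same purpose. These methods assume that the confounding is linear in a latent score. Here the confounding is a sum of $p\gg n$ nonlinear terms, so that assumption fails and the terms have to be removed. Guo and Zhang (2022) used Hermite expansions and entrywise powers of a correlation matrix to bound eigenvalues in copula models. The new observation is that high entrywise powers can be estimated, row by row, at the parametric rate with no sparsity assumption. An analytic continuation argument extends this to taxa whose latent scores are hidden by zeros. No earlier result appears to give root-$n$ inference for $p\gg n$ when both the coefficients and the unknown correlations are unstructured.

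Section 2 states the models and conditions. Section 3 constructs an instrumental variable. Section 4 gives the estimator and its confidence intervals, and Section 5 gives lower bounds. Proofs are in the Appendix.

## 2 Models for Compositional Covariates

### 2.1 Log-contrast model with linear constraints

Each sample has $p$ nonnegative abundances. A zero is replaced by a fixed positive pseudo-count, which may depend on the taxon and does not exceed its possible positive abundances. Let $Z_k$ be the logarithm of the resulting abundance of taxon $k$. The composition and its centered log-ratio (CLR) transform are
$$X_k=\frac{e^{Z_k}}{\sum_l e^{Z_l}},\qquad \widetilde Z_k=\log X_k-\frac1p\sum_l\log X_l .$$
The data are $n$ independent copies of $Y$, $X$ and the pattern of zeros. The vector $Z$ is not observed. The response follows
$$Y=\beta_0+\sum_{k=1}^p\beta_k\log X_k+\epsilon,\qquad \mathbf C^\top\beta=0,\tag{1}$$
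where $\epsilon\sim N(0,\sigma^2)$ is independent of the covariates.

The constraints are those of the subcompositional model of Shi, Zhang and Li (2016). The taxa are divided into one or more groups of size at least two, and the coefficients sum to zero in each group. Hence $\beta^\top\log X=\beta^\top Z$. In place of sparsity, it is assumed only that
$$\|\beta\|_2\le M,\qquad 1/M\le\sigma\le M,\tag{2}$$
for a constant $M\ge3$. The target is one coefficient $\beta_j$.

### 2.2 Gaussian copula model

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Let $F_k$ be the distribution function of $Z_k-\mathbb EZ_k$. The model is
$$Z_k=\mathbb EZ_k+\phi_k(\xi_k),\qquad \phi_k=F_k^{-1}\circ\Phi,\qquad \xi\sim N_p(0,R),$$
where $R$ is a correlation matrix. Write $U_k=\Phi(\xi_k)$. Taxon $k$ is zero when $U_k\le\pi_k$, where $\pi_k\in[0,1)$. If $\pi_k>0$, then $F_k$ has an atom of mass $\pi_k$ at its left endpoint. None of $R$, $F_k$ and $\pi_k$ is known.

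**Condition 1.** The eigenvalues of $R$ lie in $[C_{\min},C_{\max}]$, for constants $0<C_{\min}<1<C_{\max}$.

**Condition 2.** For every $k$, $\mathbb E\exp(|\phi_k(\xi_k)|/M)\le2$. Apart from the atom of zeros, $F_k$ has a density, and this density is at most $M\sqrt{F_k(1-F_k)}$.

Condition 1 is the analogue of the eigenvalue condition of Shi, Zhang and Li (2016). By the Cauchy–Schwarz inequality, the density bound holds whenever the Fisher information for location is at most $M^2$. It is preserved by censoring from below. Log-normal and gamma abundances therefore satisfy Condition 2 for a suitable $M$, with or without a detection limit.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2=L^2(\varphi)$. Let $H_0,H_1,\dots$ be the orthonormal Hermite polynomials, and put
$$a_{km}=\langle\phi_k,H_m\rangle .$$
Taxon $k$ is log-normal exactly when $a_{km}=0$ for all $m\ge2$. For $|r|\le1$, define the operator $T_r$ by $T_rH_m=r^mH_m$. Mehler's formula gives
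$$\mathbb E\,g(\xi_k)h(\xi_l)=\langle T_{R_{kl}}g,h\rangle .\tag{3}$$

Set $\rho=(1-C_{\min})^{1/3}$ and $S=T_\rho$. Condition 1 implies
$$|R_{kl}|\le\rho^3\quad(k\ne l),\qquad \sum_lR_{kl}^2=(R^2)_{kk}\le C_{\max}.\tag{4}$$
Let $q_0$ be the smallest integer with $8C_{\max}\rho^{q_0-6}\le1$, and let $\mathcal H$ be the closed span of $\{H_m:m\ge q_0\}$. For a function $h$ on the real line, $h^\circ=h\circ\Phi^{-1}$ is the same function on the scale of ranks.

### 2.3 Taxa with zeros

When a taxon is zero, its latent score cannot be recovered from its rank. The next condition provides an observable substitute. It places no restriction on taxa without zeros.

**Condition 3.** There is a constant $L\ge2$ with the following property. For each $k$ with $\pi_k>0$, there is $\chi\in\mathcal H$ such that $\chi^\circ$ is $L$-Lipschitz on $[0,1]$, $\chi^\circ$ is constant on $[0,\pi_k+1/L]$, and
$$\langle\chi,\phi_k\rangle=1,\qquad \|S\chi\|\le 1/(8M).$$

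By (3), $\chi(\xi_k)$ has unit covariance with $Z_k$ and small covariance with every other $Z_l$. Such a function exists for almost every choice of pseudo-count.

**Lemma 1.** *Fix a zero probability $\pi\in(0,1)$ and a law for the positive abundances whose logarithm has finite variance.*

1. *For every pseudo-count, with at most one exception, the resulting marginal satisfies Condition 3 for some finite $L$.*
2. *For a log-normal abundance censored at a detection limit, the only possible exception is the pseudo-count whose logarithm is the mean log abundance below the limit.*
3. *A single $L$ serves any family of non-exceptional marginals for which $(\pi,\phi)$ ranges over a compact subset of $(0,1)\times L^2$.*

For example, Condition 3 holds if every taxon with zeros is a censored log-normal, its zeros are replaced by the detection limit, and the zero probabilities and log-scale variances lie in compact subsets of $(0,1)$ and $(0,\infty)$.

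## 3 Construction of an Instrument

Suppose for a moment that $\xi$ is observed. By (3),
$$\operatorname{Cov}\{H_q(\xi_k),Y\}=\sum_l R_{kl}^{\,q}\,a_{lq}\beta_l,\qquad k=1,\dots,p.$$
For $q=1$ these equations involve $R$ itself, whose rows cannot be estimated in Euclidean norm when $p\gg n$. For $q\ge q_0$, the matrix $(R_{kl}^q)$ is diagonally dominant by (4). Moreover, an error in $R_{kl}$ is now multiplied by a power of $|R_{kl}|$, and these multipliers are square summable. The equations can therefore be solved for $a_{jq}\beta_j$ with error of order $n^{-1/2}$.

Algorithm 1 turns this idea into a function $\psi$ of the observed covariates that is nearly uncorrelated with every $Z_l$, $l\ne j$. It uses the first $N=\lfloor n/2\rfloor$ samples, called the training samples. Step 2 thresholds correlations as in Bickel and Levina (2008). Step 4 is a form of backfitting (Buja, Hastie and Tibshirani, 1989).

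Put $\ell(u)=(u-1+1/L)_+$ and $\Lambda(r)=\langle T_r(\ell\circ\Phi),\ell\circ\Phi\rangle$. The function $\Lambda$ is known and strictly increasing.

**Algorithm 1.** *Constructing the instrument for taxon $j$.*

**Input:** the training compositions and zero patterns, an order $q\ge q_0$, and a threshold $\gamma$. **Output:** $\psi$.

1. *Marginals.* Let $\widehat\pi_k$ be the fraction of training samples in which taxon $k$ is zero. Let $\widehat\phi_k^\circ$ be the empirical quantile function of $\widetilde Z_{1k},\dots,\widetilde Z_{Nk}$, centered to have mean zero. For any sample, set $\widehat U_k=0$ if taxon $k$ is zero, and otherwise
$$\widehat U_k=\frac{1+\#\{i\le N:\ \text{taxon $k$ is zero in sample $i$, or }\widetilde Z_{ik}\le\widetilde Z_k\}}{N+2}.$$

2. *Correlations.* For $k\ne l$, let $\check R_{kl}$ be the point of $[-\rho^3,\rho^3]$ at which $\Lambda$ is closest to $N^{-1}\sum_{i\le N}\ell(\widehat U_{ik})\ell(\widehat U_{il})$. Set $\widehat R_{kl}=\check R_{kl}\,1\{|\check R_{kl}|>2\gamma\}$.

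3. *Substitute scores.* Put $k$ in the set $\mathcal A$ if $\|S\widehat\phi_k\|\le4M$ and some $\chi\in\mathcal H$ meets these requirements: $\chi^\circ$ is $2L$-Lipschitz and constant on $[0,\widehat\pi_k]$, $\langle\chi,\widehat\phi_k\rangle=1$, and $\|S\chi\|\le1/(4M)$. Let $\chi_k$ be the solution of least norm.

4. *Backfitting.* Starting from $h_1=\dots=h_p=0$, iterate
$$f_l=1\{l=j\}H_q-\sum_{k\ne l}T_{\widehat R_{kl}}h_k,\qquad
h_l=\begin{cases}\langle f_l,\widehat\phi_l\rangle\,\chi_l,& l\in\mathcal A,\\ f_l,& l\notin\mathcal A,\end{cases}\tag{5}$$
updating all $l$ together, and take the limit. If there is no limit, set every $h_l=0$.

5. *Instrument.* For a new sample, set $\psi=\sum_kh_k^\circ(\widehat U_k)$, with the convention $h_k^\circ(0)=0$ for $k\notin\mathcal A$.

From now on $\gamma=c_0\sqrt{(\log p)/n}$ for a sufficiently large constant $c_0$. Constants denoted by $C$ and $c$ depend only on $C_{\min},C_{\max},M,L,q$ and $c_0$. Let $\operatorname{Cov}_N$ denote covariance over a new sample, given the training samples.

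**Lemma 2.** *Suppose that Conditions 1–3 hold, $n\log n\le p\le e^{\sqrt n}$, and $n\ge C$. There are a constant $r_2>2$ and an event $\mathcal E$, depending only on the training samples, such that $\mathbb P(\mathcal E^c)\le C/n$ and $\mathbb E(1_{\mathcal E}|\psi|^{r_2})\le C$. Moreover, for every $u\in\mathbb R^p$,*
$$\mathbb E\Big[1_{\mathcal E}\,\big|\operatorname{Cov}_N(\psi,u^\top Z)-a_{jq}u_j\big|\Big]\le\frac{C\|u\|_2}{\sqrt n}.$$

The de-biasing programs of Javanmard and Montanari (2014) and Shi, Zhang and Li (2016) give a bound of this type with $\|u\|_1\sqrt{\log p}$ in place of $\|u\|_2$. That is why they need sparsity.

## 4 An Instrumental Estimator and Its Asymptotic Distribution

### 4.1 The estimator

Let $W=p\widetilde Z_j/(p-1)$. This is the log-ratio of taxon $j$ to the geometric mean of the other taxa. Form $n_2\le n/4$ disjoint pairs $(i,i')$ from the samples not used for training. For an observed variable $V$, define
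$$\zeta_i(V)=\tfrac12(\psi_i-\psi_{i'})(V_i-V_{i'}),\qquad \widehat\Gamma(V)=\frac1{n_2}\sum_i\zeta_i(V).$$
The estimator and its standard error are
$$\widehat\beta_j=\frac{\widehat\Gamma(Y)}{\widehat\Gamma(W)},\qquad \widehat{\mathrm{se}}_j=\frac{\widehat s}{\sqrt{n_2}\,|\widehat\Gamma(W)|},$$
where $\widehat s$ is the sample standard deviation of the terms $\zeta_i(Y-\widehat\beta_jW)$. If $\widehat\Gamma(W)=0$, set $\widehat\beta_j=0$. Let $\bar\beta_j$ be the point of $[-M,M]$ nearest to $\widehat\beta_j$.

### 4.2 Rate of convergence and inference

Let $\mathcal P$ be the class of distributions that satisfy (1), (2) and Conditions 1–3 with given constants.

**Theorem 1.** *Let $n\log n\le p\le e^{\sqrt n}$, and fix $q\ge q_0$.*

1. *Take $n_2=\lfloor n/4\rfloor$. For each $\alpha\in(0,1)$ there are $K$ and $n_0$, depending only on $\alpha$ and the constants above, with the following property. Define*
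$$I_j=\big\{b\in[-M,M]:\ |\widehat\Gamma(Y)-b\,\widehat\Gamma(W)|\le K/\sqrt n\big\}.$$
*For $n\ge n_0$ and every distribution in $\mathcal P$, with probability at least $1-\alpha$,*
$$\beta_j\in I_j\qquad\text{and}\qquad|\bar\beta_j-\beta_j|\le\operatorname{length}(I_j)\le\frac{4MK}{|a_{jq}|\sqrt n}.$$

2. *Fix $a_*>0$, and let $n_2\to\infty$ with $n_2/n\to0$. Uniformly over the distributions in $\mathcal P$ with $|a_{jq}|\ge a_*$,*
$$\frac{\widehat\beta_j-\beta_j}{\widehat{\mathrm{se}}_j}\ \xrightarrow{d}\ N(0,1),\qquad \widehat{\mathrm{se}}_j=O_P(n_2^{-1/2}).$$

The interval $I_j$ inverts a test in the manner of Anderson and Rubin (1949). It is valid on all of $\mathcal P$, including the case of a log-normal taxon, and its length adapts to the unknown $a_{jq}$. It is conservative. In the setting of part 2, the interval $\widehat\beta_j\pm\Phi^{-1}(1-\alpha/2)\,\widehat{\mathrm{se}}_j$ has asymptotically exact coverage, and $2\Phi(-|\widehat\beta_j|/\widehat{\mathrm{se}}_j)$ is an asymptotic $p$-value for the hypothesis $\beta_j=0$.

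All taxa can be treated together at the usual logarithmic cost.

**Corollary 1.** *Let $n\log n\le p\le\exp(n^{1/4})$ and $n\ge C$. Split the data into $\lceil7\log p\rceil$ batches of equal size, discarding any remainder. Let $\beta_j^{\mathrm{med}}$ be the median of the batch estimates $\bar\beta_j$ from part 1 of Theorem 1. For every distribution in $\mathcal P$, with probability at least $1-1/p$,*
$$\max_{1\le j\le p}|a_{jq}|\,|\beta_j^{\mathrm{med}}-\beta_j|\le C\sqrt{(\log p)/n}.$$

Among taxa with $|a_{jq}|\ge a_*$, thresholding therefore selects every taxon whose effect exceeds a constant multiple of $\sqrt{(\log p)/n}$, and no taxon with $\beta_j=0$. This holds however many weak effects are present.

Theorem 1 also holds for an ordinary linear model in which $Z$ is observed and $\beta$ is unconstrained, whenever $n\le p\le e^{\sqrt n}$. In that case use $Z$ in place of $\widetilde Z$, and take $W=Z_j$.

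### 4.3 Choice of the tuning parameters

The values of $q_0$, $c_0$ and $K$ depend on the constants in Conditions 1–3, which are treated as known bounds. An informative order $q$ need not be known in advance. For a fixed $Q$, compute $I_j$ for each $q_0\le q\le Q$ with error probability $\alpha/(Q-q_0+1)$, and intersect the intervals. With probability at least $1-\alpha$, the intersection contains $\beta_j$ and has length of order at most $1/(\sqrt n\max_{q_0\le q\le Q}|a_{jq}|)$.

## 5 Lower Bounds and the Log-normal Case

For a marginal $F$ satisfying Condition 2, let $\mathcal P_0(F)$ consist of the distributions that satisfy (1), (2) and Condition 1, with $F_j=F$ and $F_k=\Phi$ for $k\ne j$. The departure of taxon $j$ from log-normality is measured by
$$\nu^2=\sum_{m\ge2}a_{jm}^2 .$$

**Theorem 2.** *Let $p\ge6$. There is $c>0$, depending only on $C_{\min}$, $C_{\max}$ and $M$, for which the following statements hold, even if $Z$ is observed and the marginals are known.*

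1. *Put $\delta_n=c\min\{1,\ \sqrt p/n,\ 1/(\nu\sqrt n)\}$. Every estimator of $\beta_j$ has error at least $\delta_n$ with probability at least $0.4$ under some member of $\mathcal P_0(F)$. Every interval with coverage at least $0.9$ on $\mathcal P_0(F)$ has length at least $2\delta_n$ with probability at least $0.7$ under some member with $\beta=0$.*

2. *Let $F$ be the standard normal law censored from below, with the censored values replaced by their conditional mean. Then the same conclusions hold with $\delta_n=c\min\{n^{-1/4},\ \sqrt p/n\}$.*

The proof uses a mixture argument of the type in Ingster, Tsybakov and Verzelen (2010) and Cai and Guo (2017). The case $\nu=0$ is a constrained version of the known Gaussian impossibility. Part 2 shows that the exception in Lemma 1 is real, so Condition 3 cannot simply be dropped.

Together the two theorems characterize root-$n$ inference.

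**Corollary 2.** *Fix a marginal $F$ satisfying Conditions 2 and 3, and let $n\log n\le p\le e^{\sqrt n}$. Over the distributions in $\mathcal P$ with $F_j=F$, the following are equivalent.*

1. *Some estimator of $\beta_j$ has error $O_P(n^{-1/2})$ uniformly.*
2. *At every confidence level, there are uniformly valid intervals for $\beta_j$ whose length is uniformly $O_P(n^{-1/2})$.*
3. *$F$ is not a normal distribution.*

The transition between the two cases can be followed exactly. Take $\phi_j(x)=x+\lambda\sin x$ with $0\le\lambda\le1/2$. Both $\nu$ and $|a_{jq}|$, for fixed odd $q\ge q_0$, are positive constant multiples of $\lambda$. For $n^2\le p\le e^{\sqrt n}$, the minimax rate is therefore
$$\min\Big\{1,\ \frac1{\lambda\sqrt n}\Big\}.$$
Along this family, consistent estimation fails only within distance $O(n^{-1/2})$ of the log-normal law.

## 6 Discussion

Approximate normality of log-ratios is usually counted as an advantage in compositional analysis. For dense regression under Conditions 1–3, exact normality is the one case in which root-$n$ inference fails. Many weakly correlated taxa can together imitate any linear function of the latent score $\xi_j$, but they cannot imitate its Hermite components of high order. Skewness or censoring of taxon $j$ places part of its effect in those components.

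The results replace sparsity by two modeling assumptions, the Gaussian copula and the linear form (1). Nothing is claimed when these fail. The order $q_0$ and the constant $L$ can be large, and $a_{jq}$ can be very small. The theorems therefore establish attainable rates and do not show that the procedure is accurate at current sample sizes. No numerical study is reported.

Several questions remain open:

- the efficient variance, and a normal limit when $n_2$ is proportional to $n$;
- the range in which $p$ lies between $n$ and $n\log n$;
- whether Condition 3 is needed for taxa other than $j$, since it excludes nearly log-normal taxa whose zero probability is positive but tends to zero;
- extensions to multinomial read noise and to detection limits that vary with sequencing depth.

## Appendix

Four auxiliary lemmas come first. They are stated under the assumptions of Lemma 2.

Put $v(u)=u(1-u)$ and $\theta=\rho/(1+\rho)<1/2$. For $h$ with $h^\circ$ locally Lipschitz, define
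$$\|h\|_*=\operatorname*{ess\,sup}_{(0,1)}\big\{v^\theta|h^\circ|+v^{1+\theta}|(h^\circ)'|\big\},\qquad d(u,u')=\Big|\int_u^{u'}v^{-1-\theta}\Big| .$$
These definitions give
$$\|h\|\le C\|h\|_*,\qquad |h^\circ(u)-h^\circ(u')|\le\|h\|_*\,d(u,u'),\qquad d(u,u')\le C\{v(u)^{-\theta}+v(u')^{-\theta}\}.\tag{6}$$
Fix exponents $r_1,r_2$ with $1<r_1<1/(\theta+1/2)$ and $2<r_2<\min(4,1/\theta)$.

Condition 2 gives $\|\phi_k\|\le2M$. For each sample put $t=p^{-1}\sum_k\phi_k(\xi_k)$. Then $\widetilde Z_k$ equals $\phi_k(\xi_k)-t$ plus a constant that depends only on $k$.

**Lemma 3.** *For every $r\ge1$ and $u\in\mathbb R^p$, $\|\sum_ku_k\phi_k(\xi_k)\|_{L^r}\le C_r\|u\|_2$. There is a constant $C_1$ such that $\mathbb P(|t|>\tau)\le n^{-4}$ for $\tau=C_1n^{-1/2}$.*

**Proof.** Theorem 1 of Chen, Dafnis and Paouris (2015) implies the following. If $\xi\sim N(0,R)$ has unit variances and $R\preceq C_{\max}I$, then for all nonnegative measurable $g_k$,
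$$\mathbb E\prod_kg_k(\xi_k)\le\prod_k\big\{\mathbb E g_k(\xi_k)^{C_{\max}}\big\}^{1/C_{\max}} .$$
Since $\phi_k$ is centered, expanding the exponential and using Condition 2 gives $\mathbb Ee^{\lambda\phi_k(\xi_k)}\le1+\lambda^2M^2$ for $|\lambda|\le1/M$. Hence
$$\mathbb E\exp\Big\{\sum_ku_k\phi_k(\xi_k)\Big\}\le\exp(C_{\max}M^2\|u\|_2^2)\qquad\text{if }\|u\|_\infty\le\frac1{MC_{\max}} .$$
Applying this to $\pm u/(MC_{\max}\|u\|_2)$ proves the moment bound. Taking all $u_k$ equal to $\pm\tau/(2C_{\max}M^2)$ gives
$$\mathbb P(|t|>\tau)\le2\exp\{-p\tau^2/(4C_{\max}M^2)\}.$$
Since $p\ge n\log n$, a large $C_1$ suffices. $\square$

**Lemma 4.** *For every $g\in L^2$, the function $Sg$ is real analytic and $\|Sg\|_*\le C\|g\|$.*

**Proof.** With $s^2=1-\rho^2$,
$$Sg(x)=\int g(y)\,s^{-1}\varphi\{(y-\rho x)/s\}\,dy .$$
By the Cauchy–Schwarz inequality, this integral converges locally uniformly for complex $x$. Thus $Sg$ is entire.

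Mehler's formula gives $\sum_m\rho^mH_m(x)^2=(1-\rho^2)^{-1/2}e^{\theta x^2}$. Also $H_m'=\sqrt m\,H_{m-1}$ and $m\rho^{2m}\le C\rho^{m-1}$. The Cauchy–Schwarz inequality for the Hermite series now yields
$$|Sg(x)|+|(Sg)'(x)|\le C\|g\|e^{\theta x^2/2}.$$
Finally, $v(\Phi(x))\le C\varphi(x)$ and $(h^\circ)'(\Phi(x))=h'(x)/\varphi(x)$. $\square$

The next two lemmas use a comparison between the observed ranks and the ranks of the unobserved $Z_k$. Put $F_k^+=\max(F_k,\pi_k)$. By Condition 2, $\arcsin\sqrt{F_k^+}$ is $(M/2)$-Lipschitz. For a sample with $U_k>\pi_k$, put $x=\phi_k(\xi_k)$, so that $U_k=F_k^+(x)$. Define $U^\pm=F_k^+(x\pm2\tau)$. A Taylor expansion of $\sin^2$ gives
$$|U^\pm-U_k|\le C\big\{\sqrt{v(U_k)/n}+1/n\big\}.\tag{7}$$

Let $\mathcal E_0=\{\max_{i\le N}|t_i|\le\tau\}$. Suppose that $\mathcal E_0$ holds and $|t|\le\tau$. Every training sample with $U_{ik}<U^-$ is then counted in $\widehat U_k$, and every counted sample has $U_{ik}\le U^+$. Therefore
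$$\widehat U^-:=\frac{1+\#\{i\le N:U_{ik}<U^-\}}{N+2}\ \le\ \widehat U_k\ \le\ \frac{1+\#\{i\le N:U_{ik}\le U^+\}}{N+2}=:\widehat U^+ .\tag{8}$$

**Lemma 5.** *There are random variables $D_{kl}$ and $\Delta_k$, depending only on the training samples, such that on $\mathcal E_0$,*
$$|\check R_{kl}-R_{kl}|\le D_{kl},\qquad|\widehat\pi_k-\pi_k|+\int_0^1|\widehat\phi_k^\circ-\phi_k^\circ|\,v^{-\theta}\le\Delta_k .$$
*They satisfy $\mathbb E\Delta_k^2\le C/n$ and $\mathbb P(D_{kl}>Cx/\sqrt n)\le6e^{-x^2}$ for $x\ge1$. The constants do not depend on $c_0$.*

**Proof.** Let $\kappa_k$ be the Kolmogorov distance between the empirical law of $U_{1k},\dots,U_{Nk}$ and the uniform law. Condition 3 forces $\pi_k\le1-1/L$, since $\chi$ is centered and nonzero. Thus $\ell(\widehat U_{ik})=\ell(U_{ik})=0$ at zeros. Elsewhere, (7) and (8) give $|\ell(\widehat U_{ik})-\ell(U_{ik})|\le\kappa_k+Cn^{-1/2}$.

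For $g=\ell\circ\Phi$, the derivative $\Lambda'(r)=\langle T_rg',g'\rangle$ is positive and continuous on $(-1,1)$. It is therefore bounded below on $[-\rho^3,\rho^3]$. Hence one may take
$$D_{kl}=C\Big\{\Big|\frac1N\sum_{i\le N}\ell(U_{ik})\ell(U_{il})-\Lambda(R_{kl})\Big|+\kappa_k+\kappa_l+n^{-1/2}\Big\}.$$
The tail bound follows from the inequalities of Hoeffding and of Dvoretzky, Kiefer and Wolfowitz.

Next let $\widehat F$ be the empirical distribution function of $\phi_k(\xi_{ik})$, $i\le N$. For $a\in(0,1)$ and $b\in[0,1]$, direct integration gives $|\int_a^bv^{-\theta}|\le C|b-a|\,v(a)^{-\theta}$. By Fubini's theorem,
$$\Omega_k:=\int_0^1|\widehat F^{-1}-F_k^{-1}|\,v^{-\theta}=\int\Big|\int_{F_k(y)}^{\widehat F(y)}v^{-\theta}\Big|\,dy\le C\int_{0<F_k<1}|\widehat F-F_k|\,v(F_k)^{-\theta}\,dy .$$
Minkowski's inequality and the exponential tails of $F_k$ give
$$\|\Omega_k\|_{L^2}\le CN^{-1/2}\int v(F_k(y))^{1/2-\theta}\,dy\le Cn^{-1/2}.$$
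On $\mathcal E_0$, subtracting the $t_i$ moves each order statistic by at most $\tau$. Centering then moves the quantile function by at most $\Omega_k+\tau$. So $\Delta_k=|\widehat\pi_k-\pi_k|+C(\Omega_k+\tau)$ has the required properties. $\square$

**Lemma 6.** *For a new sample, let $d_k=d(\widehat U_k,U_k)$ if $U_k>\pi_k$, and $d_k=0$ otherwise. Then $\|1_{\mathcal E_0}d_k\|_{L^{r_1}}\le Cn^{-1/2}$ and $\|1_{\mathcal E_0}d_k\|_{L^{r_2}}\le C$.*

**Proof.** Condition on $U_k$, and write $v=v(U_k)$. The main step is the conditional bound
$$\|d(\widehat U^\pm,U_k)\|_{L^4}\le Cv^{-\theta}\min\{1,(nv)^{-1/2}\}.\tag{9}$$
Since $v(\widehat U^\pm)\ge c/n$, (6) gives $d(\widehat U^\pm,U_k)\le C(v^{-\theta}+n^\theta)$. This proves (9) when $nv\le1$.

Now let $nv>1$. The counts in (8) are binomial, so Bernstein's inequality and (7) give $\|\widehat U^\pm-U_k\|_{L^8}\le C\sqrt{v/n}$. On the event $|\widehat U^\pm-U_k|\le v/2$,
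$$d(\widehat U^\pm,U_k)\le C|\widehat U^\pm-U_k|\,v^{-1-\theta}.$$
The complementary event has probability at most $C(nv)^{-4}$. Its contribution to the $L^4$ norm is at most $Cn^\theta(nv)^{-1}\le Cv^{-\theta}(nv)^{-1/2}$. This proves (9).

On $\mathcal E_0\cap\{|t|\le\tau\}$, (8) gives $d_k\le d(\widehat U^-,U_k)+d(\widehat U^+,U_k)$. Integrate (9) over $U_k$, using $r_1(\theta+1/2)<1$ and $r_2\theta<1$. This gives both bounds on that event. The event $|t|>\tau$ has probability at most $n^{-4}$, and $d_k\le C\{v(U_k)^{-\theta}+n^\theta\}$ always. It therefore contributes at most $C/n$ to the first norm and $C$ to the second. $\square$

**Proof of Lemma 2.** Let $\mathcal E=\mathcal E_0\cap\{\max_{k\ne l}D_{kl}\le\gamma\}$. For large $c_0$, Lemmas 3 and 5 give $\mathbb P(\mathcal E^c)\le n^{-3}+6/p\le C/n$. The rest of the proof takes place on $\mathcal E$, where the threshold ensures
$$|\widehat R_{kl}|\le\min(2|R_{kl}|,\rho^3).\tag{10}$$

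*Step 1: the backfitting iteration converges.* Suppose that $f_k\in S\mathcal H$ and that $h_k$ is obtained from it by (5). Then $h_k\in\mathcal H$ and
$$\|Sh_k\|\le\|S^{-1}f_k\|.$$
For $k\notin\mathcal A$, this holds because $S$ is a contraction. For $k\in\mathcal A$, it follows from $|\langle f_k,\widehat\phi_k\rangle|\le4M\|S^{-1}f_k\|$ and $\|S\chi_k\|\le1/(4M)$.

Since $S^{-1}T_r=T_{r/\rho^2}S$ for $|r|\le\rho^3$, (10) gives
$$\|S^{-1}T_{\widehat R_{kl}}h_k\|\le\Big(\frac{|\widehat R_{kl}|}{\rho^2}\Big)^{q_0}\|Sh_k\|\le4\rho^{q_0-6}R_{kl}^2\,\|Sh_k\|\le B_{kl}\|S^{-1}f_k\|.$$
Here $B_{kl}=R_{kl}^2/(2C_{\max})$ for $k\ne l$, and $B_{kk}=0$. By (4), the symmetric matrix $B$ has row sums at most $1/2$. The iteration is thus a contraction on $(S\mathcal H)^p$ in the norm $\sum_l\|S^{-1}f_l\|$. Its limit solves (5) and satisfies
$$\|S^{-1}f_l\|\le w_l:=\rho^{-q}\sum_{m\ge0}(B^m)_{jl},\qquad\sum_lw_l\le2\rho^{-q}.$$
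The weights $w_l$ are not random. Each $\chi_l^\circ$ is centered and $2L$-Lipschitz, so $\|\chi_l\|_*\le4L$. Together with Lemma 4, this gives
$$\|f_l\|_*+\|h_l\|_*\le Cw_l .\tag{11}$$

*Step 2: the instrument evaluated at the latent scores.* Put $\psi^*=\sum_kh_k(\xi_k)$. Both cases of (5) give $\langle h_l-f_l,\widehat\phi_l\rangle=0$. By (3) and (5),
$$\operatorname{Cov}_N(\psi^*,Z_l)=1\{l=j\}a_{jq}+\langle h_l-f_l,\phi_l-\widehat\phi_l\rangle+\sum_{k\ne l}\langle(T_{R_{kl}}-T_{\widehat R_{kl}})h_k,\phi_l\rangle .$$
The second term is at most $Cw_l\Delta_l$ in absolute value, by (11) and Lemma 5.

For the third term, let $m\ge q_0\ge3$. If $\widehat R_{kl}\ne0$, the mean value theorem and (10) give
$$|\widehat R_{kl}^{\,m}-R_{kl}^m|\le2m\rho^{3(m-2)}|R_{kl}|D_{kl}\le C|R_{kl}|D_{kl}.$$
If $\widehat R_{kl}=0$, then $|R_{kl}|\le3\gamma$, so $|R_{kl}|^m\le9\gamma^2|R_{kl}|$. In either case, the operator $T_{R_{kl}}-T_{\widehat R_{kl}}$ has norm at most $C|R_{kl}|(D_{kl}+\gamma^2)$ on $\mathcal H$. It follows that
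$$|\operatorname{Cov}_N(\psi^*,u^\top Z)-a_{jq}u_j|\le C\sum_l|u_l|w_l\Delta_l+C\sum_kw_k\sum_{l\ne k}|u_l||R_{kl}|(D_{kl}+\gamma^2).$$
Now $\mathbb E\Delta_l+\mathbb ED_{kl}\le Cn^{-1/2}$. Also $\gamma^2\le Cn^{-1/2}$, because $\log p\le\sqrt n$. By (4), $\sum_l|u_l||R_{kl}|\le C_{\max}^{1/2}\|u\|_2$. Hence
$$\mathbb E\big[1_{\mathcal E}|\operatorname{Cov}_N(\psi^*,u^\top Z)-a_{jq}u_j|\big]\le C\|u\|_2\,n^{-1/2}.\tag{12}$$

*Step 3: a taxon with zeros lies in $\mathcal A$ unless $\Delta_k$ is large.* Let $\pi_k>0$, and let $\chi$ be given by Condition 3. Since $|\chi|\le L$, one has $|\langle\chi,\widehat\phi_k\rangle-1|\le L\Delta_k$. Lemma 4 and duality give $\|S(\widehat\phi_k-\phi_k)\|\le C\Delta_k$. If $\Delta_k$ is below a small constant, then
$$\widehat\pi_k\le\pi_k+1/L,\qquad\|S\widehat\phi_k\|\le4M,\qquad\langle\chi,\widehat\phi_k\rangle\ge1/2.$$
In that case $\chi/\langle\chi,\widehat\phi_k\rangle$ meets the requirements in step 3 of Algorithm 1. Therefore
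$$1\{\pi_k>0,\ k\notin\mathcal A\}\le C\min(1,\Delta_k).\tag{13}$$

*Step 4: replacing latent scores by ranks.* For a new sample,
$$|h_k^\circ(\widehat U_k)-h_k^\circ(U_k)|\le Cw_k\big\{d_k+\min(1,\Delta_k)\,v(U_k)^{-\theta}\big\}.$$
There are three cases.

- If taxon $k$ is nonzero, the bound follows from (6) and (11).
- If it is zero and $k\in\mathcal A$, then $h_k^\circ$ is $Cw_k$-Lipschitz and constant on $[0,\widehat\pi_k]$. The left side is at most $Cw_k|\widehat\pi_k-\pi_k|$.
- If it is zero and $k\notin\mathcal A$, the bound follows from (11) and (13).

The variable $\Delta_k$ is independent of $U_k$. Summing over $k$ and using Lemmas 5 and 6 gives
$$\|1_{\mathcal E}(\psi-\psi^*)\|_{L^{r_1}}\le Cn^{-1/2},\qquad\|1_{\mathcal E}(\psi-\psi^*)\|_{L^{r_2}}\le C.$$
The first bound, Hölder's inequality and Lemma 3 allow $\psi^*$ to be replaced by $\psi$ in (12). The second bound and $|\psi^*|\le C\sum_kw_kv(U_k)^{-\theta}$ give the moment bound for $\psi$. $\square$

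**Proof of Theorem 1.** Let $V$ be $W$ or $Y-\beta_jW$. Up to a constant and the independent error $\epsilon$, $V$ equals $u^\top Z$ with $\|u\|_2\le C$. The coordinate $u_j$ is $1$ in the first case and $0$ in the second.

Given the training samples, the terms $\zeta_i(V)$ are independent and identically distributed with mean $\operatorname{Cov}_N(\psi,u^\top Z)$. Fix $r_3\in(2,r_2)$. Lemmas 2 and 3 and Hölder's inequality give $\mathbb E(1_{\mathcal E}|\zeta_i(V)|^{r_3})\le C$. Therefore
$$\mathbb E\big[1_{\mathcal E}|\widehat\Gamma(Y)-\beta_j\widehat\Gamma(W)|\big]+\mathbb E\big[1_{\mathcal E}|\widehat\Gamma(W)-a_{jq}|\big]\le Cn_2^{-1/2}.\tag{14}$$

*Part 1.* By Markov's inequality, for large $K$ and $n$, both absolute values in (14) are at most $K/\sqrt n$ with probability at least $1-\alpha$. On this event $\beta_j\in I_j$.

If $|a_{jq}|\ge2K/\sqrt n$, then $|\widehat\Gamma(W)|\ge|a_{jq}|/2$, so $I_j$ has length at most $4K/(|a_{jq}|\sqrt n)$. Otherwise its length is at most $2M\le4MK/(|a_{jq}|\sqrt n)$. Finally, $\bar\beta_j$ minimizes $|\widehat\Gamma(Y)-b\widehat\Gamma(W)|$ over $b\in[-M,M]$, so $\bar\beta_j\in I_j$.

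*Part 2.* It suffices to argue along an arbitrary sequence of distributions. Given the training samples, $\zeta_i(Y-\beta_jW)$ has mean $O_P(n^{-1/2})=o_P(n_2^{-1/2})$, and its absolute moment of order $r_3$ is $O_P(1)$.

Conditioning further on the covariates shows that its variance is at least $\sigma^2\operatorname{Cov}_N(\psi,\psi)$. This is bounded below with probability tending to one, by the Cauchy–Schwarz inequality and the relation $\operatorname{Cov}_N(\psi,W)=a_{jq}+o_P(1)$.

Let $s_0$ be the sample standard deviation of these terms. Lyapunov's theorem and the law of large numbers give
$$\sqrt{n_2}\,\widehat\Gamma(Y-\beta_jW)/s_0\ \xrightarrow{d}\ N(0,1),$$
and both $s_0$ and $1/s_0$ are $O_P(1)$. By (14), $\widehat\Gamma(W)=a_{jq}+o_P(1)$. Hence
$$\widehat\beta_j-\beta_j=\widehat\Gamma(Y-\beta_jW)/\widehat\Gamma(W)=o_P(1).$$
It follows that $|\widehat s-s_0|\le|\widehat\beta_j-\beta_j|\,O_P(1)=o_P(1)$. Slutsky's lemma completes the proof.

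If $Z$ is observed, the same argument applies with $t=0$. The zero-sum constraint served only to write $\beta^\top\log X=\beta^\top Z$. The inequality $p\ge n\log n$ served only to bound $t$ and to give $6/p\le C/n$. $\square$

**Proof of Corollary 1.** For large $n$, the batch size $n'$ satisfies $n'\ge n_0$ and $n'\log n'\le p\le e^{\sqrt{n'}}$. Apply Theorem 1 with $\alpha=0.1$. Each batch has $|a_{jq}||\bar\beta_j-\beta_j|\le C/\sqrt{n'}$ with probability at least $0.9$. By Hoeffding's inequality, the probability that at least half of the batches fail is at most $\exp(-0.32\cdot7\log p)\le p^{-2}$. A union bound over $j$ finishes the proof. $\square$

**Proof of Theorem 2.** Take all $\mathbb EZ_k=0$ and $\beta_0=0$. Let $P_0$ be the distribution with $R=I$, $\beta=0$ and $\sigma=1$.

*The alternatives.* Every group has at least two taxa. One can therefore choose disjoint pairs within groups, consisting of a pair $(j,j')$ and $J\ge p/6$ further pairs $(k_i,k_i')$. With $e_k$ the coordinate vectors, let
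$$\omega=(2J)^{-1/2}\sum_{i\le J}\pm(e_{k_i}-e_{k_i'}),$$
where the signs are independent and uniform.

Put $a=a_{j1}$ in part 1 and $a=1$ in part 2. For a small $\delta>0$, define
$$g=\phi_j-aH_1,\qquad z=\frac{ae_j-e_{j'}}{\sqrt{1+a^2}},\qquad b=\frac{\delta^2}{\sqrt{1+a^2}} .$$
Let $P_\omega$ be the distribution with
$$R=I+\delta(z\omega^\top+\omega z^\top),\qquad\beta=b(e_j-e_{j'})-\delta\omega,\qquad\sigma^2=1-\delta^2(1-\delta^2).$$
The unit vectors $z$ and $\omega$ have disjoint supports. So $R$ is a correlation matrix with eigenvalues in $[1-\delta,1+\delta]$. The vector $\beta$ satisfies the constraints. For small $\delta$, it follows that $P_\omega\in\mathcal P_0(F)$ with $\beta_j=b$.

Under $P_\omega$,
$$Y=b\,g(\xi_j)+\eta,\qquad\eta=(\delta^2z-\delta\omega)^\top\xi+\epsilon .\tag{15}$$
A direct calculation gives $\operatorname{Var}\eta=1$ and $\operatorname{Cov}(\xi,\eta)=-\delta(1-\delta^2)\omega$.

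*The direction $\omega$ cannot be detected.* Let $Q_\omega$ be the law of $(\xi,\eta)$ under $P_\omega$, and let $Q_0=N(0,I_{p+1})$. Put
$$x=\frac{\delta}{\varrho}\{z^\top\xi-(1-\delta^2)\eta\},\qquad\varrho^2=\delta^2\{1+(1-\delta^2)^2\}\le2\delta^2 .$$
The law $Q_\omega$ differs from $Q_0$ only in that $x$ and $\omega^\top\xi$ have correlation $\varrho$. By Mehler's formula,
$$\frac{dQ_\omega}{dQ_0}=\sum_m\varrho^mH_m(x)H_m(\omega^\top\xi).$$
Let $\omega'$ be an independent copy of $\omega$. For $\delta\le1/2$,
$$1+\chi^2\big(\mathbb E_\omega Q_\omega^n\,\|\,Q_0^n\big)=\mathbb E(1-\varrho^2\omega^\top\omega')^{-n}\le\mathbb E\exp(4n\delta^2|\omega^\top\omega'|).$$
The variable $\sqrt J\,\omega^\top\omega'$ is a standardized sum of independent signs. The right side is thus at most $1+Cn\delta^2/\sqrt p$ whenever $n\delta^2\le\sqrt p$.

The map from $(\xi,\eta)$ to $(Z,Y)$, with $Y=b\,g(\xi_j)+\eta$, does not depend on $\omega$. Let $P_*$ be the image of $Q_0$ under this map. If $\delta^2\le c\min(1,\sqrt p/n)$ for a small $c$, then by (15) the total variation distance between $\mathbb E_\omega P_\omega^n$ and $P_*^n$ is at most $0.05$.

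*Comparison of $P_*$ and $P_0$.* In part 1, $\|g\|=\nu$. The Kullback–Leibler divergence of $P_*^n$ from $P_0^n$ is at most $nb^2\nu^2/2$.

In part 2, $\mathbb E\{g(\xi_j)\mid Z_j\}=0$, and $g(\xi_j)$ is sub-Gaussian with an absolute constant. Let $g_1,g_2$ be conditionally independent copies of $g(\xi_j)$ given $Z_j$. Then $\mathbb Eg_1g_2=0$, so for small $b$,
$$\chi^2(P_*\|P_0)=\mathbb E\exp(b^2g_1g_2)-1\le Cb^4 .$$

In each part, take $\delta^2$ to be a small multiple of the minimum in the statement. The total variation distance between $P_0^n$ and $\mathbb E_\omega P_\omega^n$ is then at most $0.1$. Since $|a|\le2M$, the constant $c$ can be chosen so that $b\ge2\delta_n$.

*Conclusion.* The coefficient $\beta_j$ is $0$ under $P_0$ and $b$ under every $P_\omega$. Any estimator therefore errs by at least $b/2$ with probability at least $0.45$ under one of these laws. An interval with coverage $0.9$ contains $b$ with $P_0$-probability at least $0.8$. It thus contains both $0$ and $b$ with $P_0$-probability at least $0.7$. $\square$

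**Proof of Corollary 2.** Suppose that only finitely many $a_{jm}$ are nonzero. Then $\phi_j$ agrees almost everywhere with a nonconstant, nondecreasing polynomial, whose degree must be odd. Condition 2 excludes degree three or more, so $F$ is normal.

If $F$ is not normal, it follows that $a_{jq}\ne0$ for some $q\ge q_0$. Theorem 1 gives statement 1. By (14), $\widehat\Gamma(W)\to a_{jq}$ in probability, uniformly. The length of $I_j$ is at most $2K/(\sqrt n\,|\widehat\Gamma(W)|)$, which gives statement 2.

If $F$ is normal, then $\nu=0$ and $\mathcal P_0(F)\subset\mathcal P$. Theorem 2 applies with $\sqrt n\,\delta_n\ge c\sqrt{\log n}\to\infty$, so statements 1 and 2 both fail. $\square$

**Proof of Lemma 1.** Let $\phi$ be the uncentered log abundance as a function of the latent score. Centering is immaterial, because $\mathcal H$ is orthogonal to constants. Put $x_0=\Phi^{-1}(\pi)$. On $(-\infty,x_0]$, $\phi$ equals the log pseudo-count $b$. On $(x_0,\infty)$, it does not depend on $b$.

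Let $\mathcal N$ be the linear space of functions $\chi$ for which $\chi^\circ$ is Lipschitz and constant on $[0,\pi+\eta]$ for some $\eta>0$. Call $b$ *exceptional* if
$$|\langle\chi,\phi\rangle|\le16M\|S\chi\|\qquad\text{for all }\chi\in\mathcal N\cap\mathcal H .$$

If $b$ is not exceptional, some $\chi\in\mathcal N\cap\mathcal H$ has $\langle\chi,\phi\rangle=1$ and $\|S\chi\|<1/(16M)$. This verifies Condition 3 for a finite $L$. After rescaling by a factor of at most two, the same $\chi$ serves every $(\pi',\phi')$ in a neighborhood of $(\pi,\phi)$, with a common $L$. A finite cover proves part 3.

Now let $b$ be exceptional. By the Hahn–Banach and Riesz theorems, there is $g\in L^2$ with
$$\langle\chi,\phi\rangle=\langle S\chi,g\rangle=\langle\chi,Sg\rangle\qquad\text{for all }\chi\in\mathcal N\cap\mathcal H .$$
On $\mathcal N$, the functional $\langle\cdot,\phi-Sg\rangle$ thus vanishes wherever the functionals $\langle\cdot,H_m\rangle$, $m<q_0$, all vanish. It is therefore a linear combination of them. So there is a polynomial $P$ such that, with $G=Sg+P$, the difference $\phi-G$ is orthogonal to $\mathcal N$.

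The space $\mathcal N$ contains the constants and all smooth functions with compact support in $(x_0,\infty)$. Hence, for a standard normal $\xi_1$,
$$G=\phi\ \text{ almost everywhere on }(x_0,\infty),\qquad b=\mathbb E\{G(\xi_1)\mid\xi_1\le x_0\}.$$
By Lemma 4, $G$ is real analytic. The first equation therefore determines $G$ on the whole line, independently of $b$, and the second determines $b$. This proves part 1. For a censored log-normal abundance, $G$ must be the affine function that gives the uncensored log abundance, which proves part 2. $\square$
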